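\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Lower Bounds for Damped Newton Algorithms]{Exponential Lower Bounds for Damped Newton Algorithms in Semi-Discrete Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that for the quadratic cost in the plane, Newton's algorithm for semi-discrete optimal transport, started from the Voronoi diagram, can need $2^{\Omega(N)}$ steps for $N$ target points, however the step sizes in $[0,1]$ are chosen. In a first example the source has a positive Lipschitz density on a square, some target weights are exponentially small, and the iterates obey the usual lower bound on the masses of the cells. In a second the source is uniform on a disconnected polygonal domain, the weights are equal, and the iterates need only have a Hessian of maximal rank. We also show that computing the quadratic transport cost between two planar point sets, with masses and coordinates written in binary, is P-complete.
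\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The semi-discrete optimal transport problem is the following. We are given a probability measure $\mu=\rho\,dx$ on a rectangle $X\subset\R^2$, distinct \emph{sites} $y_1,\dots,y_N\in\R^2$, and positive weights $\lambda=(\lambda^1,\dots,\lambda^N)$ of sum one. Among the maps $T:X\to\{y_1,\dots,y_N\}$ with $\mu(T^{-1}(y_i))=\lambda^i$, we look for one that minimizes
\[
\int_X c(x,T(x))\,d\mu,\qquad c(x,y):=\norm{x-y}^2 .
\]

The standard method is the damped Newton algorithm. Kitagawa, M\'erigot and Thibert \cite{KMT19} proved that it converges globally when $\rho$ is H\"older continuous and the support of $\mu$ is connected in a quantitative sense. For disconnected supports Bansil \cite{Ban19} proved local convergence, under a separation condition on the masses, and placed a gradient stage in front of the Newton stage. Both rates involve constants that can be exponentially large for a short input. This leaves two questions. Is Newton's algorithm nevertheless polynomial whenever it converges? If not, can a better line search make it polynomial?

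Our goal is to answer both questions negatively. We give two families of problems, each described by $O(N)$ rational numbers of $O(N)$ bits, on which Newton's algorithm, started from the Voronoi diagram, needs at least $2^{(N-12)/10}$ steps to halve its error. The bound holds for \emph{every} choice of step sizes in $[0,1]$, even a choice made with knowledge of the solution, subject to one condition in each family.
\begin{itemize}
\item In Theorem \ref{thm: positive} the density is positive and Lipschitz on a square, so the convergence theorem of \cite{KMT19} applies. Some weights are exponentially small. The iterates must satisfy the lower bound on the masses of the cells that is part of the algorithm of \cite{KMT19}.
\item In Theorem \ref{thm: disconnected} the source is uniform on a disjoint union of polygons and all weights equal $1/N$. The iterates must have a Hessian of rank $N-1$, so that the algorithm is defined. Suitable step sizes do reach the exact solution.
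\end{itemize}
These theorems play the role for Newton's algorithm that the example of Klee and Minty \cite{KM72} plays for the simplex method. A polynomial method has to change the search direction or the set of allowed iterates, as the first stage in \cite{Ban19} does.

The folding construction behind the examples also gives a lower bound that refers to no particular algorithm. We show that the planar quadratic transport problem with binary data is P-complete (Theorem \ref{thm: pcomplete}). Unless $\mathrm{NC}=\mathrm{P}$, the semi-discrete problem on disconnected domains therefore cannot be solved to exponentially small error in polylogarithmic time with polynomially many processors (Corollary \ref{cor: semidiscrete}).

\section{Setup}

\subsection{Notations and Conventions}

Components of vectors are written as superscripts, $\norm{\cdot}$ is the Euclidean norm, $e_i$ is the $i$th coordinate vector, and $\osc h:=\max_i h^i-\min_i h^i$. Constants in $O(\cdot)$ are absolute unless we say otherwise.

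\begin{defin}
For $\psi\in\R^N$ the \emph{Laguerre cells} and their masses are
\[
\Lag_i(\psi):=\{x\in X\mid c(x,y_i)+\psi^i\le c(x,y_j)+\psi^j\text{ for all }j\},\qquad G^i(\psi):=\mu(\Lag_i(\psi)).
\]
\end{defin}

The cells for $\psi=0$ are the Voronoi cells. If $G(\psi)=\lambda$, then the map sending $\Lag_i(\psi)$ to $y_i$ is optimal \cite{AHA98}. The vector $G-\lambda$ is the gradient of Kantorovich's functional
\begin{equation}\label{eqn: Phi}
\Phi(\psi):=\int\min_i\big(c(x,y_i)+\psi^i\big)\,d\mu-\langle\psi,\lambda\rangle ,
\end{equation}
whose maximum is the optimal cost. We refer to $DG$ as the Hessian.

The \emph{Laplacian} with symmetric weights $w_{ij}\ge0$ is the matrix given by $(\mathsf Lh)^i=\sum_jw_{ij}(h^i-h^j)$. By \cite{KMT19}, if $\rho$ is Lipschitz on $X$, then $G$ is $C^1$ on the set where all $G^i$ are positive, and there $-DG$ is the Laplacian with weights
\begin{equation}\label{eqn: hessian}
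w_{ij}=\frac1{2\norm{y_i-y_j}}\int_{\Lag_i(\psi)\cap\Lag_j(\psi)}\rho\,d\mathcal H^1 .
\end{equation}
We will use one standard estimate for electrical networks.

\begin{lem}\label{lem: resistance}
Let $\mathsf L$ be a Laplacian and $o$ a vertex. Suppose that every $i\ne o$ is joined to $o$ by a path along which the reciprocals of the weights add up to at most $R_i<\infty$. Then $\osc h\le\sum_{i\neq o}R_i\abs{(\mathsf Lh)^i}$ for all $h$.
\end{lem}

\begin{proof}
By superposition we may assume $\mathsf Lh=e_i-e_o$. The maximum principle gives $\osc h=h^i-h^o$. The currents $w_{jj'}(h^j-h^{j'})$ leaving a superlevel set of $h$ are nonnegative, and summing the equations over that set shows that they add up to at most $1$. So every edge carries a current of size at most $1$. Now add the differences of $h$ along the path.
\end{proof}

\subsection{Previous Results}

The formulation as a concave maximization problem appears in \cite{AHA98}. Global linear and local superlinear convergence of the damped Newton algorithm are proved in \cite{KMT19}, for H\"older densities that satisfy a Poincar\'e--Wirtinger inequality. Sources supported on suitably connected unions of simplices are treated in \cite{MMT18}. In \cite{Ban19} the support may have several components, provided that no nonempty proper subset of the weights has the same sum as a set of masses of components. Ways of initializing the algorithm, one of which adds a small uniform density to $\mu$, are studied in \cite{Mey19}. We do not know of an earlier superpolynomial lower bound for the damped Newton algorithm in semi-discrete optimal transport.

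The problem itself is tractable in fixed dimension. Agarwal, Raghvendra, Shirzadian and Yao \cite{ARSY24} give a scaling algorithm which, given an oracle for the masses of simple regions, is polynomial in $N$ and in the logarithm of the accuracy. When the dimension is part of the input the problem is \#P-hard \cite{TSK23}.

Several ideas below come from other settings. Networks whose optimal flow changes exponentially often as one demand grows were found by Zadeh \cite{Zad73}, and our network is modeled on the nested counting gadget of Disser and Skutella \cite{DS19}. The oscillations come from composing tent maps, as in \cite{Tel16}. Counting the segments that a polygonal line needs in order to follow an oscillating path is the strategy used for interior point methods in \cite{ABGJ18}. What we add is a device, the guard cells of section \ref{sec: construction}, which forces Newton's algorithm to follow such a path whatever its step sizes are.

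Maximum flow is P-complete \cite{GSS82}, but lies in NC for planar networks with one source and one sink \cite{Joh87}. Our reduction starts from list scheduling on two machines, shown to be P-complete by Helmbold and Mayr \cite{HM87}.

\subsection{Outline of the Paper}

In section \ref{sec: newton} we recall the algorithm and state the two lower bounds. In section \ref{sec: oscillation} we study a nonlinear resistor network whose equilibrium oscillates exponentially often. In section \ref{sec: construction} we realize this network as a transport problem. Sections \ref{sec: positive} and \ref{sec: disconnected} contain the proofs of the two lower bounds. In section \ref{sec: hardness} we prove P-completeness.

\section{Damped Newton Algorithm}\label{sec: newton}

The algorithm of \cite{KMT19} is as follows.

\begin{algo}\label{alg: newton}
The input is $\psi_0$ with $\epsilon_0:=\frac12\min_i\min(G^i(\psi_0),\lambda^i)>0$. For $l=0,1,\dots$:
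\begin{description}
\item[Step 1] Solve $DG(\psi_l)d_l=-(G(\psi_l)-\lambda)$.
\item[Step 2] Find the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which $\psi=\psi_l+td_l$ satisfies
\[
\min_iG^i(\psi)\ge\epsilon_0\qquad\text{and}\qquad\norm{G(\psi)-\lambda}\le(1-t/2)\norm{G(\psi_l)-\lambda}.
\]
\item[Step 3] Set $\psi_{l+1}=\psi_l+td_l$.
\end{description}
\end{algo}

This particular line search is easily defeated when the domain is nearly disconnected.

\begin{prop}\label{prop: four}
Let $m\ge1$ and $\beta=2^{-m-6}$. There are a $1$-Lipschitz density $\rho\ge\beta$ on $[-3,8]\times[0,1]$ and four sites of weight $\frac14$ such that Algorithm \ref{alg: newton}, started at $\psi_0=0$, has $\abs{G^1(\psi_l)-\frac14}=\frac1{32}$ for all $l\le1/(128\beta)$.
\end{prop}

\begin{proof}
Take $y_j=(2j-2,0)$ and $\rho(x)=f(x^1)$. Here $f=\frac18$ on $[5,8]$, $f$ is affine between consecutive integers, $f(\pm1)=f(\pm3)=\beta$, $f(\pm2)=\frac7{32}-\beta$, $f(0)=\frac1{16}-\beta$ and $f(4)=\frac1{16}-\frac\beta2$. Let $x^1=s_j$ be the line between cells $j$ and $j+1$, and put $\varepsilon_j=\int_{-3}^{s_j}f-j/4$. The $s_j$ are affine in $\psi$, and a step of size $t$ moves $s_j$ by $-t\varepsilon_j/f(s_j)$. Initially $s=(1,3,5)$ and $\varepsilon=(\frac1{32},0,-\frac18)$. So $s_2$ never moves, each step multiplies $\varepsilon_3$ by $1-t$, and $\norm{G-\lambda}^2=2\varepsilon_1^2+2\varepsilon_3^2$.

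Suppose $s_1=\pm1$, so that $\varepsilon_1=\pm\frac1{32}$. A step with $t\ge2^{1-m}$ moves $s_1$ by at least $4$ and leaves cell $1$ or cell $2$ without mass. The step $t=2^{-m}$ replaces $s_1$ by $-s_1$. It is accepted if $\varepsilon_3^2(1-3t/4)\ge\varepsilon_1^2(1-t/4)$, which holds while $\abs{\varepsilon_3}\ge\frac1{16}$. By Bernoulli's inequality this is so for $l\le2^{m-1}$.
\end{proof}

In this example a finer search along the first direction would end the cycle. Our main results show that in general no search can help.

\begin{thm}\label{thm: positive}
Let $K\ge1$ and $N=10K+2$. There are $N$ sites, positive weights $\lambda$ and a positive Lipschitz probability density $\rho$ on $X=[-1,1]^2$ with the following property. Let $\psi_0=0,\psi_1,\dots,\psi_L$ satisfy
\begin{align}
DG(\psi_l)(\psi_{l+1}-\psi_l)&=-\Theta_l\,(G(\psi_l)-\lambda)&&(l<L),\label{eqn: newton}\\
\min_iG^i(\psi_l)&\ge\epsilon_0&&(l\le L),\label{eqn: safeguard}
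\end{align}
where $\epsilon_0$ is as in Algorithm \ref{alg: newton} and the $\Theta_l$ are arbitrary diagonal matrices with entries in $[0,1]$. If $L<2^{K-1}$, then
\[
G^1(\psi_L)\ge\tfrac{26}{25}\lambda^1\qquad\text{and}\qquad\norm{G(\psi_L)-\lambda}\ge\tfrac12\norm{G(0)-\lambda}.
\]
The density is a constant plus $O(N)$ polynomials of degree at most two, each restricted to a parallelogram. All the data are rational numbers of $O(N)$ bits.
\end{thm}

Algorithm \ref{alg: newton} converges on this problem by \cite{KMT19}, and its iterates satisfy \eqref{eqn: newton} and \eqref{eqn: safeguard} with $\Theta_l$ a multiple of the identity. The theorem also allows a separate damping factor for each cell.

On a disconnected domain we can do without both the small weights and condition \eqref{eqn: safeguard}.

\begin{defin}
A \emph{Newton path} is a sequence $\psi_0=0,\psi_1,\dots,\psi_L$ such that $DG(\psi_l)$ exists and has rank $N-1$ for every $l\le L$, and \eqref{eqn: newton} holds with scalars $\Theta_l=t_l\in[0,1]$.
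\end{defin}

\begin{thm}\label{thm: disconnected}
Let $K\ge1$, $N=10K+2$ and $\lambda=(1/N,\dots,1/N)$. There are $N$ sites and a disjoint union of $O(N)$ polygons in $[-1,1]^2$, each with $O(1)$ vertices, such that the following hold when $\mu$ is uniform on this union. All coordinates are rational numbers of $O(N)$ bits.
\begin{enumerate}
\item Every Newton path with $L<2^{K-1}$ satisfies $G^1(\psi_L)\ge\frac{201}{200}\lambda^1$ and $\norm{G(\psi_L)-\lambda}\ge\frac12\norm{G(0)-\lambda}$.
\item Some Newton path satisfies $G(\psi_L)=\lambda$.
\end{enumerate}
\end{thm}

The second claim shows that the first is not caused by a gap in the domain that the algorithm cannot cross.

\begin{rmk}
Both examples use exponentially small lengths and masses, so there is no conflict with the upper bounds in \cite{KMT19} and \cite{Ban19}. The theorems say nothing about methods that regularize the Hessian.
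\end{rmk}

\section{Oscillation Estimates}\label{sec: oscillation}

In this section we define the network and show that any sequence which follows its equilibrium closely is exponentially long.

Let $R(x^1,x^2):=\frac18(x^2,-x^1)$. The \emph{terminals} are $y_1=(1,0)$ and $y_2=(-1,0)$. For $1\le k\le K$, \emph{ring $k$} consists of the eight sites $R^kx$ with $x\in\{-1,0,1\}^2\setminus\{0\}$. Terminals and ring sites are called \emph{network sites}. The eight sites of a ring lie on the boundary of a square, and we join consecutive ones by edges. We also add two edges, called \emph{links}, from $R^{k-1}(\pm1,0)=R^k(0,\pm8)$ to $R^k(0,\pm1)$. Let $p_k$ and $q_k$ be the indices of $R^k(1,1)$ and $R^k(1,0)$, and for a vector $h$ put
\[
v_k(h):=h^{p_k}-h^{q_k}.
\]

Let $\Lambda_1,\dots,\Lambda_K:\R\to\R$ be $1$-Lipschitz functions that vanish at $0$. The edge $e=(p_k,q_k)$ obeys the law $\phi_e(v)=v+\frac12\Lambda_k(v)$. Every other edge, oriented arbitrarily, obeys $\phi_e(v)=v$. The net current leaving site $i$ is
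\[
\Net^i(h):=\sum_{e=(i,j)}\phi_e(h^i-h^j)-\sum_{e=(j,i)}\phi_e(h^j-h^i).
\]
We write $J:=e_1-e_2$, and $\osc_0$ for the oscillation over the network sites.

The difference $\Net(h)-\Net(h')$ is a Laplacian with weights in $[\frac12,\frac32]$ applied to $h-h'$. The terminals are joined by six edges of weight $1$. So Lemma \ref{lem: resistance} with $o=2$ gives
\begin{equation}\label{eqn: stability}
\osc_0(h-h')\le6\abs{\Net^1(h)-\Net^1(h')}+2N\sum_{i\text{ in a ring}}\abs{\Net^i(h)-\Net^i(h')}.
\end{equation}
The map $\Net$ is the gradient of a function that is strongly convex on $\{h^2=0\}$. Hence for each $s\in\R$ there is a unique \emph{equilibrium} $\bar h(s)$ with $\bar h^2(s)=0$ and $\Net(\bar h(s))=sJ$. It is continuous in $s$ by \eqref{eqn: stability}.

Each ring is a Wheatstone bridge which would be balanced if $\Lambda_k$ vanished. The next ring therefore sees only $\Lambda_k$.

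\begin{lem}\label{lem: bridge}
Let $v_k=v_k(\bar h(s))$. There are $\alpha_1\in[1,3]$ and $\alpha_2,\dots,\alpha_K\in[26,70]$, depending on $s$, such that
\[
s=\alpha_1v_1,\qquad\Lambda_{k-1}(v_{k-1})=\alpha_kv_k\quad(2\le k\le K).
\]
\end{lem}

\begin{proof}
We abbreviate $\Lambda_k(v_k)$ to $\Lambda_k$, and note that $\abs{\Lambda_k}\le\abs{v_k}$. Let $I_k$ be the current entering ring $k$ at $R^k(0,1)$. By conservation the same current leaves at $R^k(0,-1)$. We have $I_1=s$, and we set $I_{K+1}=0$.

Put $f=v_k+\frac12\Lambda_k$. On the way from $R^k(0,1)$ to $R^k(0,-1)$, the four edges through $p_k$ carry the currents $f,f,f-I_{k+1},f-I_{k+1}$. The other four carry $I_k-f$, $I_k-f$, $I_k-f+I_{k+1}$, $I_k-f+I_{k+1}$. The two drops in potential agree, so $3f+v_k-2I_{k+1}=4(I_k-f)+2I_{k+1}$, that is,
\begin{equation}\label{eqn: loop}
I_k+I_{k+1}=2v_k+\tfrac78\Lambda_k .
\end{equation}
By \eqref{eqn: loop}, the drop from $R^k(1,0)$ to $R^k(-1,0)$ is
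\[
2(I_k-f)-(f+v_k)=\tfrac14\Lambda_k-2I_{k+1},
\]
and the drop from $R^{k-1}(1,0)$ to $R^{k-1}(-1,0)$, computed through ring $k$, is
\[
2I_k+4(I_k-f)+2I_{k+1}=4I_k-\tfrac14\Lambda_k .
\]
Comparing these for $k\geq2$ gives $24I_k=\Lambda_{k-1}+\Lambda_k$. With \eqref{eqn: loop} we get
\[
\Lambda_{k-1}=48v_k+20\Lambda_k-24I_{k+1}.
\]
We claim that $24\abs{I_{k+1}}\le2\abs{v_k}$. This is trivial for $k=K$. If it holds for some $k\ge2$, then $\abs{\Lambda_{k-1}-48v_k}\le22\abs{v_k}$. This gives $\alpha_k$, and also $24\abs{I_k}\le\abs{\Lambda_{k-1}}+\abs{v_k}\le2\abs{\Lambda_{k-1}}\le2\abs{v_{k-1}}$, which is the claim for $k-1$. Finally \eqref{eqn: loop} gives $\abs{s-2v_1}\le(\frac78+\frac1{12})\abs{v_1}\le\abs{v_1}$.
\end{proof}

From now on we set
\[
b_k:=256^{-k},\qquad\delta:=2^{-30K},\qquad L_0:=2^{K-1}.
\]
Since $N\le12K$, these satisfy
\begin{equation}\label{eqn: small}
N^2L_0\,\delta\le b_K/1000 .
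\end{equation}
For $\Lambda_k$ we take the smoothed tent map
\[
\Lambda_k(v):=\int_0^v\max\Big(-1,\min\Big(1,\frac{b_k-u}\delta\Big)\Big)\,du .
\]
It is $C^1$, it is affine on each side of the interval $(b_k-\delta,b_k+\delta)$, it vanishes at $0$ and $2b_k$, and $\Lambda_k(b_k)\ge\frac34b_k$.

\begin{lem}\label{lem: oscillation}
There are $0=s_0<s_1<\dots<s_{L_0}<\frac1{40}$ such that $v_K(\bar h(s_j))$ equals $0$ for even $j$ and $2b_K$ for odd $j$.
\end{lem}

\begin{proof}
We prove the corresponding statement for $v_k$, with $2^{k-1}$ intervals, by induction on $k$. By Lemma \ref{lem: bridge}, $v_1$ reaches $2b_1$ at some $s\le6b_1<\frac1{40}$. Given the points for $v_k$, the same lemma shows that $v_{k+1}$ vanishes at all of them. Between two consecutive ones $v_k$ takes the value $b_k$, and there $v_{k+1}\ge\frac34b_k/70>2b_{k+1}$. So $v_{k+1}$ takes the value $2b_{k+1}$ in each interval.
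\end{proof}

The next definition isolates the two properties of the Newton iterates that we need. The first says that they are approximate Newton iterates for the network. The second says that they cannot jump over the tip of a tent.

\begin{defin}
A sequence $h_0=0,h_1,\dots,h_L$ is \emph{guarded} if the following hold for every $l<L$.
\begin{enumerate}
\item[(G1)] For each network site $i$ there is $t\in[0,1]$ with
\[
\abs{D\Net^i(h_l)(h_{l+1}-h_l)-t\,(J^i-\Net^i(h_l))}\le2\delta .
\]
\item[(G2)] For each $k$ and each $\tau=b_k\pm3\delta$, the numbers $v_k(h_l)$ and $v_k(h_{l+1})$ do not lie in different components of $\R\setminus[\tau-2\delta,\tau+2\delta]$.
\end{enumerate}
\end{defin}

\begin{prop}\label{prop: guarded}
If $h_0,\dots,h_L$ is guarded and $L<L_0$, then
\[
\abs{\Net^1(h_L)}\le\tfrac1{40},\qquad\abs{\Net^i(h_L)}\le12L_0\delta\ \text{ for $i$ in a ring},\qquad\osc_0h_L\le1 .
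\]
\end{prop}

\begin{proof}
Let $h(\xi)$, $0\le\xi\le L$, be the polygonal line with $h(l)=h_l$. If $v_k$ meets $(b_k-\delta,b_k+\delta)$ during a step, then (G2) places both of its end values in $[b_k-5\delta,b_k+5\delta]$. Otherwise $\Lambda_k$ is affine along the step. Each site lies on at most one nonlinear edge, and $\phi_e'$ varies by at most $1$. So along any step, $\Net^i$ differs from its linearization at $h_l$ by at most $10\delta$. By (G1), for $0\le\xi\le1$,
\[
\big|\Net^i(h(l+\xi))-(1-\xi t)\Net^i(h_l)-\xi tJ^i\big|\le12\delta .
\]
It follows by induction that along the whole line $\Net^1\ge-12L_0\delta$, and $\abs{\Net^i}\le12L_0\delta$ for $i$ in a ring.

Suppose that $\Net^1(h_L)>\frac1{40}$. By continuity there are $0=\xi_0<\dots<\xi_{L_0}$ with $\Net^1(h(\xi_j))=s_j$. By \eqref{eqn: stability} and \eqref{eqn: small},
\[
\osc_0\big(h(\xi_j)-\bar h(s_j)\big)\le24N^2L_0\delta<b_K .
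\]
So by Lemma \ref{lem: oscillation} the function $v_K(h(\xi))-b_K$ changes sign at least $L_0$ times. But it is affine on each of $L<L_0$ intervals, a contradiction. The bound on $\osc_0h_L$ now follows from \eqref{eqn: stability} with $h'=0$.
\end{proof}

\section{Construction of the Measures}\label{sec: construction}

We complete the set of sites by adding, for each ring $k$, the two \emph{guards} $R^k(1\pm\frac58,\frac12)$. This gives $N=10K+2$ sites. To one guard $z$ of ring $k$ we assign the threshold $\tau_z=b_k-3\delta$, and to the other $\tau_z=b_k+3\delta$. The \emph{sites of an edge} are its two ends, and the \emph{sites of the guard} $z$ are $y_z,y_{p_k},y_{q_k}$. The \emph{center} of an edge is its midpoint, and the center of a guard is the circumcenter of its three sites.

\begin{lem}\label{lem: centers}
At the center of an edge or a guard, the squared distance to any other site exceeds the squared distance to its own sites by at least $64^{-K-1}$.
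\end{lem}

\begin{proof}
Apply $R^{-k}$. It suffices to find a margin of $\frac1{64}$ for the edges and guards of ring $k$ and the two links leading to it. In these coordinates the sites of later rings and their guards have norm less than $\frac14$. Among the earlier sites, the only ones with both coordinates less than $32$ in absolute value are $(-4,3)$, $(-4,13)$ and the nonzero points of $\{-8,0,8\}^2$. For $k=1$ only $(0,\pm8)$ occur.

The edges of the ring have centers $(\pm1,\pm\frac12)$ and $(\pm\frac12,\pm1)$, at squared distance $\frac14$ from their ends. The closest any other site comes is the guard $(\frac38,\frac12)$ to $(\frac12,1)$, at squared distance $\frac14+\frac1{64}$. The links have centers $(0,\pm\frac92)$, at squared distance $\frac{49}4$ from their ends. The next closest sites are corners of the ring, at squared distance $\frac{49}4+1$. The guards have centers $(1\pm\frac9{80},\frac12)$, at distance $\frac{41}{80}$ from their sites and at distance at least $\frac{59}{80}$ from all others.
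\end{proof}

We use rescaled potentials $h=\psi/\sigma$, where $\sigma=2^{-C_0K}$ and $C_0$ is a large absolute constant, divisible by $4$. Near each center we place a small measure, which we call a \emph{patch}. Let
\[
\eta:=\delta^3,\qquad\beta:=\delta^4,\qquad\theta(u):=(1-\abs u)_+,\qquad F(u):=\int_{-\infty}^u\theta .
\]

\emph{Edge patches.} For an edge $e=(i,j)$ let
\begin{equation}\label{eqn: edge coordinate}
a(x):=\frac{c(x,y_j)-c(x,y_i)}\sigma .
\end{equation}
This affine function vanishes at the center of $e$. Let $a'$ be the affine function that also vanishes there and whose gradient is $\nabla a$ turned by a right angle. The patch of $e$ is the measure $\phi_e'(a)\kappa(a)\theta(a')\,da\,da'$, where $\kappa(a)=\min(1,(21-\abs a)_+)$. A point prefers $y_j$ to $y_i$ exactly when $a<h^i-h^j$. So for $\abs{h^i-h^j}\le20$, passing from $0$ to $h$ moves the mass $\phi_e(h^i-h^j)$ from $i$ to $j$.

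\emph{Guard patches.} For a guard $z$ of ring $k$ write $p=p_k$, $q=q_k$, $\tau=\tau_z$, and let
\begin{equation}\label{eqn: guard coordinates}
\begin{aligned}
a(x)&:=\frac{c(x,y_z)-c(x,y_p)}{\sigma\delta}-\frac12,&\qquad A(h)&:=\frac{h^p-h^z}\delta-\frac12,\\
a'(x)&:=\frac{c(x,y_z)-c(x,y_q)}{\sigma\delta}+\frac\tau\delta-\frac12,&\qquad B(h)&:=\frac{h^q-h^z+\tau}\delta-\frac12 .
\end{aligned}
\end{equation}
The three sites are not collinear, so $(a,a')$ are affine coordinates. The patch of $z$ is $\eta\,\theta(a)\theta(a')\,da\,da'$. A point prefers $y_z$ to both $y_p$ and $y_q$ exactly when $a<A$ and $a'<B$. So the guard holds the fraction
\[
\gamma_z(h):=F(A(h))F(B(h))
\]
of its patch. We have $\gamma_z(0)=F(-\frac12)=\frac18$, and
\begin{equation}\label{eqn: A minus B}
A(h)-B(h)=\frac{v_k(h)-\tau}\delta .
\end{equation}

Every patch lies within $2^{O(K)}\sigma$ of its center. By Lemma \ref{lem: centers}, if $C_0$ is large, then the patches are disjoint and lie in $X=[-1,1]^2$, and for $\osc h\le200$ each patch meets only the cells of its own sites.

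Let $\mu$ be the sum of the patches and of the background $\beta\,dx$ on $X$, divided by its total mass $Z$. Let $m^i$ be the mass that the patches give to $\Lag_i(0)$, and define the weights by
\[
Z\lambda^i:=m^i-J^i+4\beta/N .
\]
We have $m^i\ge10$ for network sites, $m^1=\frac{41}2$, and $m^z=\eta/8$ for guards. Hence $\lambda$ is a positive probability vector and
\begin{equation}\label{eqn: eps0}
Z\epsilon_0\ge\eta/16,\qquad Z\lambda^1\le20 .
\end{equation}
The density is positive and Lipschitz, and the data have the form and size stated in Theorem \ref{thm: positive}. We write
\[
r(h):=Z\big(G(\sigma h)-\lambda\big)
\]
for the rescaled error.

\begin{prop}\label{prop: model}
For $\osc h<20$, network sites $i$ and guards $z$, we have
\begin{align*}
r^i(h)&=J^i-\Net^i(h)+E^i(h),&\abs{E^i}&\le2\eta+4\beta,\\
r^z(h)&=\eta\big(\gamma_z(h)-\tfrac18\big)+E^z(h),&\abs{E^z}&\le4\beta .
\end{align*}
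If also all cells have positive mass, then for every $d$
\[
\abs{DE^i(h)d}\le(4\eta/\delta+N\beta)\osc d,\qquad\abs{DE^z(h)d}\le N\beta\osc d .
\]
In that case $-Dr(h)$ is a Laplacian. Its weight on an edge $e$ is at least $\phi_e'$, and its weights on $\{z,p\}$ and $\{z,q\}$ are at least $\eta\,\partial\gamma_z/\partial h^p$ and $\eta\,\partial\gamma_z/\partial h^q$.
\end{prop}

\begin{proof}
The edge patches contribute $-\Net^i$ to $r^i$. The term $E^i$ collects the contributions of the background, which has mass $4\beta$, and of at most two guard patches, each of mass $\eta$. The term $E^z$ comes from the background alone.

By \eqref{eqn: hessian}, each patch and the background contribute a Laplacian to $-Dr$. The weights of the background are at most $3\beta\sigma/(2\norm{y_i-y_j})\le\beta$. A guard patch is divided among three cells by level lines of $a$, $a'$ and $a-a'$. Each of these functions pushes the patch forward to a density bounded by $\eta$, and the levels move at rate $1/\delta$. So its three weights are at most $\eta/\delta$.
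\end{proof}

\section{Slow Convergence for a Positive Density}\label{sec: positive}

A guard works as follows. While $v_k$ is below its threshold, the guard shares its patch with $p_k$ alone, so the Hessian does not see that the cell of $q_k$ is approaching. A step that carries $v_k$ well past the threshold hands the whole patch to $q_k$, and \eqref{eqn: safeguard} fails.

\begin{proof}[Proof of Theorem \ref{thm: positive}]
Let $h_l=\psi_l/\sigma$ and $L<L_0$. We prove by induction on $l\le L$ that $h_0,\dots,h_l$ is guarded and that for every guard
\begin{equation}\label{eqn: guard invariant}
\tfrac1{20}\le\gamma_z(h_l)\le0.23\,e^{160Nl\delta}.
\end{equation}
By \eqref{eqn: small} the upper bound is at most $\frac14$. The case $l=0$ is clear. Assume the claim for some $l<L$. Write $h=h_l$ and $d=h_{l+1}-h_l$, and mark values at $h_{l+1}$ by a superscript $+$.

\emph{Size of the step.} For each guard, \eqref{eqn: guard invariant} gives $-1<\min(A,B)\le0$. So $h^z$ is within $\frac12$ of $h^p$ or of $h^q$, and Proposition \ref{prop: guarded} gives $\osc h\le2$. Thus Proposition \ref{prop: model} applies at $h$, and
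\[
\abs{r^1(h)}\le\tfrac{41}{40}+\delta,\qquad\abs{r^i(h)}\le13L_0\delta\ \text{ for $i$ in a ring},\qquad\abs{r^z(h)}\le\eta .
\]
On $(-1,0]$ we have $F(u)=\frac12(1+u)^2$, so $F'/F\ge2$. Hence each guard is joined to $p$ or to $q$ by a weight of at least $2\eta\gamma_z/\delta\ge\eta/(10\delta)$. We apply Lemma \ref{lem: resistance} to the equation $-Dr(h)d=\Theta_lr(h)$ and use \eqref{eqn: small}:
\[
\osc d\le6\big(\tfrac{41}{40}+\delta\big)+26N^2L_0\delta+N\Big(2N+\frac{10\delta}\eta\Big)\eta\le7 .
\]
So Proposition \ref{prop: model} also applies at $h_{l+1}$. For network sites it gives $\abs{E^i(h)}\le\delta$ and $\abs{DE^i(h)d}\le\delta$, and so row $i$ of \eqref{eqn: newton} implies (G1).

\emph{Masses of the guards.} Fix a guard $z$ and write $\gamma=\gamma_z$. By \eqref{eqn: safeguard} and \eqref{eqn: eps0} we have $\eta\gamma^++4\beta\ge ZG^z(\psi_{l+1})\ge\eta/16$. So $\gamma^+\ge\frac1{20}$, and in particular $A^+,B^+>-1$. Row $z$ of \eqref{eqn: newton} gives, for some $t\in[0,1]$,
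\begin{equation}\label{eqn: guard row}
D\gamma(h)d\le t\big(\tfrac18-\gamma\big)+8N\delta .
\end{equation}
The function $\log F$ is $C^1$ on $(-1,\infty)$ and concave on each of $(-1,0]$ and $[0,\infty)$. So $\log\gamma$ is concave where it is finite, and
\[
\gamma^+\le\gamma\exp\Big(\frac{D\gamma(h)d}\gamma\Big)\le\gamma\exp\Big(t\Big(\frac1{8\gamma}-1\Big)\Big)e^{160N\delta}.
\]
If $\gamma\ge\frac18$, this is at most $\gamma e^{160N\delta}$. On $[\frac1{20},\frac18]$ the function $\gamma\exp(\frac1{8\gamma}-1)$ is decreasing, so it is at most $e^{3/2}/20<0.23$. In both cases \eqref{eqn: guard invariant} holds for $l+1$.

\emph{Thresholds.} Let $z$ belong to ring $k$, and suppose $v_k(h)<\tau_z-2\delta$. By \eqref{eqn: A minus B} we have $B>A+2>1$. Hence $A\le0$ and $\gamma=F(A)$ near $h$, with $F'(A)=\sqrt{2\gamma}\ge0.3$. Now \eqref{eqn: guard row} gives $F'(A)(A^+-A)\le\frac18$, so $A^+<1$. Since $B^+>-1$, \eqref{eqn: A minus B} yields $v_k^+<\tau_z+2\delta$. Exchanging the roles of $A$ and $B$ shows that $v_k(h)>\tau_z+2\delta$ implies $v_k^+>\tau_z-2\delta$. This is (G2), and the induction is complete.

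By Proposition \ref{prop: guarded}, $r^1(h_L)\ge1-\frac1{40}-\delta\ge0.9$. Since $Z\lambda^1\le20$ and $\norm{r(0)}\le\frac32$, both claims follow.
\end{proof}

\section{Slow Convergence on a Disconnected Domain}\label{sec: disconnected}

In this section we prove Theorem \ref{thm: disconnected}. We keep the sites and replace the patches by polygons. Until we normalize, mass means area divided by $\sigma^{3/2}$.

For an edge $e$, keep the function $a$ of \eqref{eqn: edge coordinate} and rescale $a'$ so that $da\,da'=dx/\sigma^{3/2}$. The patch of $e$ is the polygon
\[
\{\abs a\le20,\ 0\le a'\le\phi_e'(a)\}.
\]
For a guard $z$, use \eqref{eqn: guard coordinates} with $+\frac12$ in place of $-\frac12$ in all four formulas. Its patch is the parallelogram $\{0\le a,a'\le1\}$. The mass $\eta_z$ of this patch is at most $2^{O(K)}\sigma^{1/2}$, so $\eta_z\le\eta$ if $C_0$ is large. Formula \eqref{eqn: A minus B} still holds, and the guard holds the fraction
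\[
\gamma_z=\min(1,A_+)\min(1,B_+)
\]
of its patch, with $\gamma_z(0)=\frac12$.

At $h=0$ each cell receives mass at most $75$ from the patches. We add a rectangle of width $\sigma^{3/4}$ centered at each site $y_i$, with its height chosen so that $\Lag_i(0)$ has mass exactly $100+J^i$. Let $\mu$ be uniform on the union of the patches and rectangles, and put $Z=100N$, so that $Z\lambda^i=100$. If $C_0$ is large, these polygons are disjoint, and for $\osc h\le200$ each meets only the cells of its own sites. We translate the two rectangles at the terminals inward by half their width, so that everything lies in $[-1,1]^2$.

As in Proposition \ref{prop: model}, on the region where $\osc_0h<20$ and $\osc h<200$ we have
\begin{equation}\label{eqn: model two}
r^i=J^i-\Net^i+E^i,\qquad r^z=\eta_z\big(\gamma_z-\tfrac12\big),\qquad\abs{E^i}\le2\eta .
\end{equation}
Call $h$ in this region \emph{regular} if every guard has $0<\min(A,B)<1$ and $\max(A,B)\ne1$. At a regular point $-Dr$ is the Laplacian of a connected graph, so it has rank $N-1$, and $\abs{DE^i\,d}\le(4\eta/\delta)\osc d$.

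Conversely, a point of the region at which $Dr$ exists and has rank $N-1$ is regular. Indeed, if $\min(A,B)\notin(0,1)$, then $r^z$ is extremal and row $z$ of $Dr$ vanishes. The rows add up to zero, so the rank is then at most $N-2$. If $0<\min(A,B)<1=\max(A,B)$, then $\gamma_z$ is not differentiable.

A guard may now lose nearly all of its patch. We must check that this cannot produce a very long step. For each guard put
\[
H:=\min(1,\max(A,B)),\qquad\Gamma:=7/\delta .
\]

\begin{lem}\label{lem: step two}
Let $h$ be regular, with $\abs{r^1(h)}\le1.1$, with $\abs{r^i(h)}\le13L_0\delta$ for $i$ in a ring, and with $H\ge1/(16\Gamma)$ for every guard. Let $Dr(h)d=-t\,r(h)$, where $t\in[0,1]$. Then $\osc_0d\le7t$, $\osc d\le133$, and $H(h+d)\ge1/(16\Gamma)$ for every guard.
\end{lem}

\begin{proof}
A guard $z$ is joined only to $p$ and $q$. Eliminating $d^z$ from the linear system increases the weight of $\{p,q\}$ and divides $t\,r^z$ between the right hand sides of $p$ and $q$. So Lemma \ref{lem: resistance} gives
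\[
\osc_0d\le t\big(6.6+2N^2(13L_0\delta+2\eta)\big)\le7t .
\]

Fix a guard, and mark values at $h+d$ by a superscript $+$. Let $\gamma_A,\gamma_B$ be the partial derivatives of $\gamma=\gamma_z$ in $A$ and $B$, and let $S=\gamma_A+\gamma_B$. Near $h$ the function $\gamma$ equals $A$, $B$ or $AB$. In each case $H\le S\le2H$ and $A\gamma_A+B\gamma_B\ge\gamma$. Row $z$ of the system is
\begin{equation}\label{eqn: row two}
\gamma_A(A^+-A)+\gamma_B(B^+-B)=t\big(\tfrac12-\gamma\big).
\end{equation}
Together with \eqref{eqn: A minus B} it gives
\begin{equation}\label{eqn: increments}
A^+-A=\frac{t(\frac12-\gamma)}S+\frac{\gamma_B}S\,\frac{v_k(d)}\delta,\qquad B^+-B=\frac{t(\frac12-\gamma)}S-\frac{\gamma_A}S\,\frac{v_k(d)}\delta .
\end{equation}
Here $\abs{v_k(d)}/\delta\le\Gamma t$. So $\abs{A^+-A}\le9\Gamma$, which means $\abs{d^z-d^p}\le63$. Hence $\osc d\le133$.

From \eqref{eqn: row two} we also get $\gamma_AA^++\gamma_BB^+\ge(1-t)\gamma+t/2$, and therefore
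\begin{equation}\label{eqn: H one}
\max(A^+,B^+)\ge\frac{(1-t)\gamma+t/2}{2H}.
\end{equation}
If $\gamma\ge\frac14$, this is at least $\frac18$. If $\gamma<\frac14$, then \eqref{eqn: increments} gives
\begin{equation}\label{eqn: H two}
\max(A^+,B^+)\ge H+t\Big(\frac1{8H}-\Gamma\Big).
\end{equation}
For $H\le1/(8\Gamma)$ the right side of \eqref{eqn: H two} is at least $H$. For $H>1/(8\Gamma)$ and $t\le H/(2\Gamma)$ it is at least $H/2$. For $t>H/(2\Gamma)$ the right side of \eqref{eqn: H one} is at least $1/(8\Gamma)$. In every case $H^+\ge1/(16\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: disconnected} (1)]
Let $h_l=\psi_l/\sigma$. We show by induction on $l\le L$ that $h_0,\dots,h_l$ is guarded, that $h_l$ is regular, and that $H(h_l)\ge1/(16\Gamma)$ for every guard. This holds for $l=0$.

Assume it for some $l<L$. By Proposition \ref{prop: guarded} and regularity, $\osc h_l\le2$ and Lemma \ref{lem: step two} applies. So $h_{l+1}$ lies in the region of \eqref{eqn: model two} and satisfies the bound on $H$. It is regular because it belongs to a Newton path. Since $\abs{E^i}\le\delta$ and $\abs{DE^i\,d}\le532\,\eta/\delta\le\delta$, condition (G1) holds.

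Suppose that $v_k(h_l)<\tau_z-2\delta$ for a guard $z$ of ring $k$. Then $B>2$ and $\gamma_z=A$ near $h_l$, so \eqref{eqn: row two} gives $A^+=(1-t)A+t/2<1$. Regularity gives $B^+>0$. By \eqref{eqn: A minus B}, $v_k(h_{l+1})<\tau_z+\delta$. The opposite case is symmetric, so (G2) holds and the induction is complete.

Proposition \ref{prop: guarded} now gives $r^1(h_L)\ge0.9$. Since $Z\lambda^1=100$ and $r(0)=J$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: disconnected} (2)]
We take very small steps until all the tents have been passed, and then one full step. Let $\mathcal C$ be the set of $h$ in the region of \eqref{eqn: model two}, normalized by $h^2=0$, such that
\[
\max_i\abs{r^i(h)-(1-s)J^i}\le\tfrac14\min_z\eta_z\quad\text{for some }s\in[0,\tfrac35].
\]
On $\mathcal C$ we have $\frac14\le\gamma_z\le\frac34$, and $\osc_0(h-\bar h(s))\le2N^2\delta$ by \eqref{eqn: stability}. Hence $\osc h\le5$ and $\mathcal C$ is compact. Call the hyperplanes $\{A=1\}$ and $\{B=1\}$ of the various guards \emph{walls}. Near $\mathcal C$ the map $r$ is Lipschitz, and its derivative is Lipschitz between the walls. A point of $\mathcal C$ off the walls is regular. There we let $d$ solve $Dr(h)d=-r(h)$ with $d^2=0$. By Lemma \ref{lem: step two}, $d$ is bounded.

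Each component of $D\Net(h)d-(1-s)J$ is at most $2\delta$ in size. The linear map $D\Net(h)$ is itself a network as in section \ref{sec: oscillation}, with the functions $u\mapsto\Lambda_j'(v_j(h))u$ in place of $\Lambda_j$. So Lemma \ref{lem: bridge} and \eqref{eqn: stability} apply to it. They show that if $\Lambda_j'(v_j(h))=\pm1$ for all $j<k$, then
\begin{equation}\label{eqn: speed}
v_k(d)\prod_{j<k}\Lambda_j'(v_j(h))\ge\tfrac2{15}\,70^{1-k}-4N^2\delta\ge b_K .
\end{equation}

We claim that the walls are crossed transversally. Let $h\in\mathcal C$ be off the walls, with $\abs{B-1}\le\frac1{10}$ for a guard of ring $k$. Then $\frac14\le A\le\frac56$, so $S\ge\frac9{10}$, $\gamma_A/S\ge\frac12$ and $\abs{v_k(h)-b_k}\le4\delta$. Hence $0<v_k<2b_k$ at $\bar h(s)$. If $k\ge2$, Lemma \ref{lem: bridge} gives $0<\Lambda_{k-1}(v_{k-1})<\frac35b_{k-1}$ there, so $0<v_{k-1}<2b_{k-1}$ and $\abs{v_{k-1}-b_{k-1}}>\frac25b_{k-1}$. Repeating this, we find that $\abs{v_j(h)-b_j}\ge\frac13b_j$ for all $j<k$. So \eqref{eqn: speed} applies, and the product in it is locally constant. By \eqref{eqn: increments} and \eqref{eqn: small}, the derivative of $B$ in the direction $d$ has size at least $1$, with the same sign on both sides of the wall. The walls $\{A=1\}$ are symmetric. By compactness there is a radius such that, in each ball of that radius centered in $\mathcal C$, each wall is crossed in one direction only.

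Now fix a small $t>0$ and choose step sizes $t_l\in[t/2,t]$ so that no iterate lies on a wall. Put $1-s_l=\prod_{j<l}(1-t_j)$ and stop when $s_l\ge\frac12$. Then $\sum t_l\le1$. While the path stays in $\mathcal C$ its length is bounded, so it crosses walls a number of times bounded independently of $t$. A step increases $\norm{r(h_l)-(1-s_l)J}$ by $O(t^2)$ if it crosses no wall and by $O(t)$ otherwise, with constants depending on $K$. The total is $O(t)$. So for small $t$ the path stays in $\mathcal C$ and reaches a point $h$ with $\frac12\le s\le\frac35$.

By Lemma \ref{lem: bridge}, at $\bar h(s)$ we have $v_1\ge\frac16>2b_1$, and hence $v_k\le0$ for $k\ge2$. So $v_1(h)>b_1+5\delta$ and $v_k(h)<b_k-5\delta$ for $k\ge2$. By \eqref{eqn: speed}, $v_1(d)>0$ and $v_k(d)<0$ for $k\ge2$, so these inequalities persist along the segment from $h$ to $h+d$. On this segment every guard has $\abs{A-B}>2$, and by \eqref{eqn: row two} the smaller of $A$ and $B$ moves linearly to $\frac12$. Thus $r$ is affine along the segment, and $h+d$ is a regular point with $r(h+d)=0$.
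\end{proof}

\section{Computation of the Optimal Cost}\label{sec: hardness}

In this section we use a chain of folds to evaluate a Boolean circuit. The notation of sections \ref{sec: oscillation}--\ref{sec: disconnected} is no longer in force. We refer to \cite{GHR95} for P-completeness and the class NC. For discrete measures, the optimal cost is the minimum over all transport plans.

\begin{thm}\label{thm: pcomplete}
The following problem is P-complete under logarithmic space reductions, even if all target masses are equal. The input consists of two finite subsets of $\Z^2$ carrying positive integer masses of the same total, all written in binary, together with a position and a bit. The question is whether the binary expansion of the optimal quadratic cost has that bit in that position.
\end{thm}

We start from a form of the theorem of Helmbold and Mayr \cite{HM87}. We include a proof, which encodes the gates as digits in the manner of Karloff and Ruzzo \cite{KR89}.

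\begin{lem}\label{lem: folds}
From a Boolean circuit and its input one can compute, in logarithmic space, positive integers $\omega_1,\dots,\omega_K$ with the following property. The sequence $u_0^*=0$, $u_k^*=\abs{u_{k-1}^*-\omega_k}$ ends with $u_K^*=2$ if the circuit accepts, and with $u_K^*=0$ otherwise.
\end{lem}

\begin{proof}
We may assume that the circuit consists of NAND gates $m,\dots,1,0$, each with two inputs that are constants or gates of larger index. We may also assume that gate $0$ is the output and has exactly one constant input, which is true.

We process the gates in the order $m,\dots,1$. Before gate $j$ is processed, the current value will be $u=\sum_{i\le j}d_i8^i$. Here $d_i\in\{0,1,2\}$ is $2$ minus the number of inputs of gate $i$ that are true constants or true processed gates. In particular gate $j$ is true exactly when $d_j\ge1$. The first number $\omega_1$ sets the initial value of $u$.

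Using the number $w/2$ twice sends $u$ to $u-w$ if $u\ge w$, and fixes $u$ if $0\le u\le w/2$. To process gate $j$ we do this with $w=8^j+V_j$ and then with $w=8^j$, where $V_j$ is the sum of $8^i$ over all wires from $j$ to a gate $i$. The digits below $j$ contribute less than $8^j/2$. So if $d_j=0$ nothing changes. If $d_j\ge1$, the first operation lowers $d_j$ by one and updates the lower digits, and the second leaves $d_j=0$. At the end $u=d_0\in\{0,1\}$ is the value of the circuit. Doubling all the numbers makes them integers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: pcomplete}]
The problem is in P by linear programming. Given $\omega_1,\dots,\omega_K$ from Lemma \ref{lem: folds}, let $W=\sum\omega_k$ and $Q=4^K$, and let $D$ be the least power of two with $D\ge2^{K+2}W$.

\emph{The target.} Let $y_0^+=y_0^-=(D,0)$ be a single site. For $1\le k\le K$ let $y_k^\pm=\pm2^kD\,(1,0)$ if $k$ is even and $y_k^\pm=\pm2^kD\,(0,1)$ if $k$ is odd. Each site has mass $4Q$.

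\emph{The source.} For each $k\geq1$ consider the four triples
\[
(y_{k-1}^+,y_k^+,0),\qquad(y_{k-1}^-,y_k^+,-\omega_k),\qquad(y_k^-,y_{k-1}^+,0),\qquad(y_k^-,y_{k-1}^-,\omega_k).
\]
For such a triple $(y,y',o)$, let $x_0$ be $\frac32$ times its site of index $k-1$ plus $\frac34$ times its site of index $k$. In units of $4^{k-1}D^2$, the squared distance from $x_0$ is $\frac52$ for $y$ and $y'$, and at least $\frac{13}4$ for every other site. We place the mass $Q$ at
\[
x=x_0+\frac o{2\norm y^2}\,y .
\]
Since $y\perp y'$ we have $c(x,y')-c(x,y)=o$. Any other site $y''$ satisfies
\begin{equation}\label{eqn: margin}
c(x,y'')-c(x,y)\ge\tfrac34D^2-2^{K+1}W\ge W .
\end{equation}
Let $n(y)\le3$ be the number of triples that begin with $y$. At the site $y_k^\pm$ itself we place the positive mass $(4-n(y_k^\pm))Q\mp4^{K-k}$, omitting the last term when $k=0$. The source and the target then have the same total mass.

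\emph{The dual problem.} For a function $\psi$ on the sites put $u_k=\psi(y_k^+)-\psi(y_k^-)$. Let $\pi_k$ be the sum of $(\psi(y)-\psi(y')-o)_+$ over the four triples of index $k$. In \eqref{eqn: Phi}, restrict the minimum to $\{y,y'\}$ for the point of a triple, and to $y$ for the point placed at $y$. This gives
\begin{equation}\label{eqn: dual bound}
\Phi(\psi)\le C_*-\sum_{k=1}^K\big(4^{K-k}u_k+Q\pi_k\big),\qquad C_*:=Q\sum_{\text{triples}}c(x,y).
\end{equation}

Let $s_k=u_k-\abs{u_{k-1}-\omega_k}$. Adding the terms of the first and fourth triples, or of the second and third, shows that $s_k\ge-\pi_k$. Hence $s_k\ge\abs{s_k}-2\pi_k$. By induction $\abs{u_k-u_k^*}\le\sum_{j\le k}\abs{s_j}$, and so
\[
u_k-u_k^*\ge s_k-\abs{u_{k-1}-u_{k-1}^*}\ge\abs{s_k}-\sum_{j<k}\abs{s_j}-2\pi_k .
\]
Multiply by $4^{K-k}$ and sum over $k$. Since $4^{K-j}>\sum_{k>j}4^{K-k}$, we obtain
\[
\sum_k\big(4^{K-k}u_k+Q\pi_k\big)\ge\sum_k4^{K-k}u_k^* .
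\]

Now let $\psi(y_0^\pm)=0$, and let $\psi(y_k^+)$ and $\psi(y_k^-)$ be the larger and the smaller of $\psi(y_{k-1}^+)$ and $\psi(y_{k-1}^-)+\omega_k$. Then $u_k=u_k^*$, $\pi_k=0$ and $0\le\psi\le W$. By \eqref{eqn: margin}, and because distinct sites are at distance at least $D$, equality holds in \eqref{eqn: dual bound}. By Kantorovich duality the optimal cost is
\[
C_*-\sum_{k=1}^K4^{K-k}u_k^* .
\]

Finally we multiply all coordinates by $P=2^{K+1}D$, which makes them integers. The cost becomes congruent to $P^2C_*-P^2u_K^*$ modulo $4P^2$. So its binary digit of weight $2P^2$ differs from that of $P^2C_*$ exactly when the circuit accepts. The instance and the number $P^2C_*$ are obtained from the $\omega_k$ by a bounded number of rounds of multiplications and iterated additions, so they are computable in logarithmic space.
\end{proof}

\begin{cor}\label{cor: semidiscrete}
Let $\mu$ be uniform on a disjoint union of rational rectangles in the plane, let $N$ rational sites have equal weights, and let $\zeta>0$, with all data written in binary. If the optimal cost can be approximated within $\zeta$ in $\mathrm{NC}$, then $\mathrm{NC}=\mathrm{P}$. This remains true for inputs satisfying the separation condition of \cite{Ban19}, that no union of components has mass $j/N$ with $0<j<N$.
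\end{cor}

\begin{proof}
Take the instance above, with coincident source points merged. If its total mass is $Z$, its cost after normalization is an integer multiple of $1/Z$. Multiply the source masses by $NU$, for a large integer $U$, and add $1$ to one of them. The new total is prime to $N$, which gives the separation condition. Replace each point of mass $\chi$ by a rectangle centered there with sides $\varrho$ and $\varrho\chi$, and normalize. The optimal cost is Lipschitz under changes of the source in total variation and under displacements of its mass, with constants polynomial in the diameter. So there are $U$ and $\varrho$ with polynomially many bits for which the rectangles are disjoint and the cost changes by less than $1/(4Z)$. An approximation with $\zeta=1/(4Z)$ then determines the original cost.
\end{proof}

\begin{thebibliography}{ARSY24}

\bibitem[ABGJ18]{ABGJ18}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
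Log-barrier interior point methods are not strongly polynomial.
\emph{SIAM J. Appl. Algebra Geom.}, 2:140--178, 2018.

\bibitem[AHA98]{AHA98}
F.~Aurenhammer, F.~Hoffmann, and B.~Aronov.
Minkowski-type theorems and least-squares clustering.
\emph{Algorithmica}, 20:61--76, 1998.

\bibitem[ARSY24]{ARSY24}
P.~K. Agarwal, S.~Raghvendra, P.~Shirzadian, and K.~Yao.
Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings.
In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2024. arXiv:2311.02172.

\bibitem[Ban19]{Ban19}
M.~Bansil.
Two stage algorithm for semi-discrete optimal transport on disconnected domains.
arXiv:1910.10617, 2019.

\bibitem[DS19]{DS19}
Y.~Disser and M.~Skutella.
The simplex algorithm is NP-mighty.
\emph{ACM Trans. Algorithms}, 15(1), 2019.

\bibitem[GHR95]{GHR95}
R.~Greenlaw, H.~J. Hoover, and W.~L. Ruzzo.
\emph{Limits to Parallel Computation: P-Completeness Theory}.
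Oxford University Press, 1995.

\bibitem[GSS82]{GSS82}
L.~M. Goldschlager, R.~A. Shaw, and J.~Staples.
The maximum flow problem is log space complete for P.
\emph{Theoret. Comput. Sci.}, 21:105--111, 1982.

\bibitem[HM87]{HM87}
D.~Helmbold and E.~Mayr.
Fast scheduling algorithms on parallel computers.
In \emph{Advances in Computing Research}, volume~4, pages 39--68. JAI Press, 1987.

\bibitem[Joh87]{Joh87}
D.~B. Johnson.
Parallel algorithms for minimum cuts and maximum flows in planar networks.
\emph{J. ACM}, 34:950--967, 1987.

\bibitem[KM72]{KM72}
V.~Klee and G.~J. Minty.
How good is the simplex algorithm?
In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.

\bibitem[KMT19]{KMT19}
J.~Kitagawa, Q.~M\'erigot, and B.~Thibert.
Convergence of a Newton algorithm for semi-discrete optimal transport.
\emph{J. Eur. Math. Soc.}, 21:2603--2651, 2019.

\bibitem[KR89]{KR89}
H.~J. Karloff and W.~L. Ruzzo.
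The iterated mod problem.
\emph{Inform. and Comput.}, 80:193--204, 1989.

\bibitem[Mey19]{Mey19}
J.~Meyron.
Initialization procedures for discrete and semi-discrete optimal transport.
\emph{Computer-Aided Design}, 115:13--22, 2019.

\bibitem[MMT18]{MMT18}
Q.~M\'erigot, J.~Meyron, and B.~Thibert.
An algorithm for optimal transport between a simplex soup and a point cloud.
\emph{SIAM J. Imaging Sci.}, 11:1363--1389, 2018.

\bibitem[Tel16]{Tel16}
M.~Telgarsky.
Benefits of depth in neural networks.
In \emph{Proc. Conference on Learning Theory}, 2016.

\bibitem[TSK23]{TSK23}
B.~Ta\c{s}kesen, S.~Shafieezadeh-Abadeh, and D.~Kuhn.
Semi-discrete optimal transport: hardness, regularization and numerical solution.
\emph{Math. Program.}, 199:1033--1106, 2023.

\bibitem[Zad73]{Zad73}
N.~Zadeh.
A bad network problem for the simplex method and other minimum cost flow algorithms.
\emph{Math. Programming}, 5:255--266, 1973.

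\end{thebibliography}

\end{document}
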